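# A Short Proof that Heuristic Search Value Iteration Solves Discounted zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Buffet, Dibangoye, Saffidine and Thomas adapted Heuristic Search Value Iteration (HSVI) to finite discounted two-player zero-sum stochastic games. They showed that their algorithm, zsSG-HSVI, reaches an ϵ-optimal solution in finite time, by a proof sketch that rests on a chain of results from Smith's thesis. We give a complete proof that consists of one inequality and two paragraphs, and whose only outside ingredient is the minimax theorem. As in the original analysis, the initial bounds are uniformly improvable and a successor's excess is measured at the successor's depth. The proof recovers the original bound on the number of trials, which is exponential in the maximal depth. It also shows that the number of states times that depth suffices. A separate argument establishes termination, without a bound on the number of trials, from arbitrary real initial values.**

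## I. Introduction

Heuristic search solves a sequential decision problem by spending its effort on the states that matter for a given starting point. HSVI, which Smith and Simmons [2] designed for partially observable Markov decision processes (POMDPs), keeps a lower bound $L$ and an upper bound $U$ on the optimal value. It tightens them along trajectories, called *trials*, until they are within $\epsilon$ of each other at the initial state. Buffet et al. [1] carried this scheme over to finite discounted zero-sum stochastic games (zs-SGs). Their main result [1, Th. 1] is that the resulting algorithm, started from uniformly improvable bounds, stops after finitely many trials.

This paper gives a simpler proof of that theorem, including its quantitative bound. One comparison between two matrix games shows both that the bounds never loosen and that each trial makes progress. Progress is recorded in a set of state–depth pairs, so no search tree is needed. With $\delta_{\max}$ the maximal depth and $\beta$ the branching factor, the bound of $1+\beta+\dots+\beta^{\delta_{\max}-1}$ trials in [1] becomes the minimum of that number and $|\mathcal S|\,\delta_{\max}$, where $\mathcal S$ is the state set.

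Section II reviews earlier analyses, and Section III recalls the model and the algorithm. Section IV proves the theorem, compares the proof with the original one, and derives ϵ-optimal strategies. Section V concludes. Appendix A explains how a depth index in the published pseudocode has to be read, and Appendix B treats arbitrary initializations. The main proof uses neither appendix.

## II. Related Work

The principle behind HSVI's termination is due to Smith and Simmons [2, Secs. 3.4 and 4], and was developed in Smith's thesis [3]. A node of the search tree is *finished* when its gap is below a depth-dependent threshold. Finished nodes stay finished, and each trial finishes a new one. We keep this principle, together with their notion of *excess* and their use of uniform improvability.

The closest work, and the only earlier proof for zsSG-HSVI that we know of, is that of Buffet et al. [1]. They bound the gap after an update by letting each player act optimistically [1, Lem. 2], then invoke Smith's lemmas. Our Lemma 1 is their calculation, stated for two arbitrary functions so that it can be used twice. Versions of HSVI for partially observable games [4], [5] also need Lipschitz-continuity arguments, which play no role here.

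Bounds that avoid counting tree nodes are known for neighboring algorithms. Zhang et al. [6] use covering numbers in POMDP planning. Efroni et al. [7] analyze real-time dynamic programming through one decreasing process per state and time step. Ju and Lan [8] count decreasing saturation levels in dual dynamic programming. Our count of state–depth pairs is of the same kind, and we claim no priority for the device itself.

## III. Background

Superscripts refer to players, and inequalities between functions are pointwise.

### A. Matrix Games

In a finite zero-sum matrix game $\Gamma$, player 1 maximizes and player 2 minimizes the expected payoff $\Gamma(d^1,d^2)$ of mixed strategies $d^1,d^2$. The minimax theorem [9] provides a unique number $\mathrm{NEV}(\Gamma)$, the *value*, and *optimal* strategies $d^1_*,d^2_*$ such that

$$\Gamma(d^1,d^2_*)\;\le\;\mathrm{NEV}(\Gamma)\;\le\;\Gamma(d^1_*,d^2)\qquad\text{for all } d^1,d^2 .$$

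We write $\mathrm{NES}^i(\Gamma)$ for any optimal strategy of player $i$.

### B. Stochastic Games

A zs-SG has a finite state set $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, transition probabilities $P_{a^1,a^2}(t|s)$, rewards $r(s,a^1,a^2)$, a discount factor $\gamma\in[0,1)$, and an initial state $s_0$. The payoff to player 1 is the expected discounted sum of the rewards. For a pair $d=(d^1,d^2)$ of mixed actions, $P_d(\cdot|s)$ is the distribution of the next state.

For $V\in\mathbb R^{\mathcal S}$, the matrix game $\Gamma^s(V)$ and Shapley's operator $\mathcal H$ are given by

$$\Gamma^s(V)(a^1,a^2)=r(s,a^1,a^2)+\gamma\sum_t P_{a^1,a^2}(t|s)V(t),\qquad \mathcal HV(s)=\mathrm{NEV}(\Gamma^s(V)).$$

Shapley [10] proved that the game has a value $V^*(s)$ from each state $s$, and that $\mathcal HV^*=V^*$. The termination proofs do not use this result.

A pair $(L,U)$ is *uniformly improvable* (UI) if $L\le\mathcal HL$ and $\mathcal HU\le U$. This is the standing assumption on the initial bounds in [1, Secs. IV-D and IV-E]. It holds for both upper bounds proposed there:

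- If $U=\max r/(1-\gamma)$, no entry of $\Gamma^s(U)$ exceeds $U(s)$.
- If $U(s)=\min_{a^2}\max_{a^1}\Gamma^s(U)(a^1,a^2)$ for all $s$, a pure action of player 2 holds the payoff in $\Gamma^s(U)$ to $U(s)$.

The lower bounds are symmetric.

### C. zsSG-HSVI

Fix $\epsilon>0$. For the current $L$ and $U$, the *excess* of state $s$ at depth $\delta\in\{0,1,\dots\}$ is

$$e(s,\delta)=\gamma^{\delta}\,\big(U(s)-L(s)\big)-\epsilon .$$

This is the excess of [1] multiplied by $\gamma^\delta$. The scaling changes no test and no maximizer, and it also makes sense for $\gamma=0$, with $0^0=1$.

**Algorithm 1:** zsSG-HSVI [1]

```
 1  Fct HSVI(ϵ)
 2      (L, U) ← (L₀, U₀)
 3      while e(s₀, 0) > 0 do Try(s₀, 0)
 4      return (L, U)
 5  Fct Try(s, δ)
 6      if e(s, δ) > 0 then
 7          Update(s)
 8          d ← (NES¹(Γˢ(U)), NES²(Γˢ(L)))
 9          s′ ∈ argmax over t ∈ S of  P_d(t|s) · e(t, δ+1)
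10          Try(s′, δ+1)
11          Update(s)
12  Fct Update(s)
13      L(s) ← HL(s);  U(s) ← HU(s)
```

A *trial* is a call made on line 3. A call is *expanded* if it passes the test on line 6. The product on line 9 is the *score* of $t$. Arithmetic is exact, and ties on lines 8 and 9 may be broken in any way.

Line 9 measures a successor's excess at the successor's own depth, $\delta+1$, as in [2] and in the text of [1, Sec. III-C]. The pseudocode of [1] prints $\delta$ at this place. Appendix A shows that the theorem is false if that index is taken to be the parent's depth.

## IV. Convergence Proof

### A. Comparing Two Matrix Games

**Lemma 1.** *Let $V,W\in\mathbb R^{\mathcal S}$ be arbitrary, let $s\in\mathcal S$, and let $d=(\mathrm{NES}^1(\Gamma^s(V)),\mathrm{NES}^2(\Gamma^s(W)))$. Then*

$$\mathcal HV(s)-\mathcal HW(s)\;\le\;\gamma\sum_t P_d(t|s)\,\big(V(t)-W(t)\big).\tag{1}$$

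*Proof.* Optimality of $d^1$ gives $\mathcal HV(s)\le\Gamma^s(V)(d)$, and optimality of $d^2$ gives $\mathcal HW(s)\ge\Gamma^s(W)(d)$. Subtracting cancels the rewards and leaves (1). □

Taking $V\le W$ shows that $\mathcal H$ is monotone. Taking $(V,W)=(U,L)$, multiplying by $\gamma^\delta$ and subtracting $\epsilon$ shows that, on line 9,

$$\gamma^\delta\big(\mathcal HU(s)-\mathcal HL(s)\big)-\epsilon\;\le\;\sum_t P_d(t|s)\,e(t,\delta+1).\tag{2}$$

The right-hand side is the sum of the scores.

### B. Termination

Call $t$ a *successor* of $s$ if $P_{a^1,a^2}(t|s)>0$ for some pair of actions, and let $\beta$ be the largest number of successors of a state. Let $\mathcal S_\delta$ be the set of states reachable from $s_0$ in exactly $\delta$ steps, so that $|\mathcal S_\delta|\le\min\{|\mathcal S|,\beta^\delta\}$.

Let $\delta_{\max}$ be the least integer $\delta\ge0$ with $\gamma^\delta\|U_0-L_0\|_\infty\le\epsilon$. When $\gamma>0$ and $\|U_0-L_0\|_\infty>\epsilon$, this is $\lceil\log_\gamma(\epsilon/\|U_0-L_0\|_\infty)\rceil$, as in [1].

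**Theorem 1.** *In a finite discounted zs-SG, let $\epsilon>0$ and let $(L_0,U_0)$ be UI. Then Algorithm 1 stops after at most*

$$N=\sum_{\delta<\delta_{\max}}|\mathcal S_\delta|\;\le\;\min\Big\{\,|\mathcal S|\,\delta_{\max},\ \sum_{\delta<\delta_{\max}}\beta^\delta\Big\}$$

*trials, each of which calls* `Update` *at most $2\delta_{\max}$ times.*

*Proof.* If $\mathcal HU\le U$, an update produces $U'$ with $\mathcal HU\le U'\le U$, and monotonicity gives $\mathcal HU'\le\mathcal HU\le U'$. The same holds for $L$ with the inequalities reversed. By induction, $(L,U)$ stays UI, $U$ never increases and $L$ never decreases, so neither $e$ nor $\mathcal HU-\mathcal HL$ ever increases. In particular, no call at depth $\delta_{\max}$ is expanded, so each trial ends after at most $2\delta_{\max}$ updates. Also, the set

$$\mathcal O=\{(s,\delta): s\in\mathcal S_\delta,\ e(s,\delta)>0\}$$

starts with at most $N$ elements and never gains one.

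It remains to show that each trial removes an element of $\mathcal O$. Its first call is made on a pair in $\mathcal O$. If a call made on a pair in $\mathcal O$ selects a state with a positive score, both factors of that score are positive, so the next call is also made on a pair in $\mathcal O$. Since the trial ends, some call made on a pair $(s,\delta)\in\mathcal O$ finds no positive score. By (2), $\gamma^\delta(\mathcal HU(s)-\mathcal HL(s))\le\epsilon$ at that moment, and hence at all later times. Line 11 of that call therefore leaves $e(s,\delta)\le0$, so $(s,\delta)$ has left $\mathcal O$. □

### C. Comparison with the Original Proof

The analysis in [1] establishes a monotonicity lemma and a gap inequality separately. It then takes from [3] the notions of conservative and strong operators, the preservation of UI, and a sequence of lemmas on finished states. These are cited in [1] as Definitions 3.24 and 3.25, Theorem 3.29, and Lemmas 6.2–6.4 and 6.7. The present proof saves work in three places.

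*a) One inequality:* The gap inequality of [1] is stated for UI bounds and a strong operator. Stated for two arbitrary functions, it contains monotonicity, from which the preservation of UI follows in one line. No generality in the updates is lost. The proof only uses that $\mathcal HU\le U'\le U$ and $U'(s)=\mathcal HU(s)$, and the symmetric properties of $L'$.

*b) No propagation of finished states:* The original argument shows that the selection finds an unfinished successor if there is one, that finished successors finish their parent, and thus that the penultimate state of a trial becomes finished. Here it is enough that scores with a nonpositive maximum have a nonpositive sum. What the trial does below that call is irrelevant. This also covers a case that the sketch in [1] does not discuss: when no score is positive, line 9 may select a state of probability zero, and the trial may continue outside the reachable tree.

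*c) No tree:* All tree nodes with the same state and depth are one element of $\mathcal O$, which is why the bound improves. Take the $5\times4$ Soccer benchmark of [1] with constant initial bounds, where $|\mathcal S|=762$, $\gamma=0.95$, $\epsilon=0.001$ and $\|U_0-L_0\|_\infty=40$. Then $\delta_{\max}=207$ and the tree bound is at least $2^{207}-1$, while Theorem 1 allows at most $157{,}734$ trials.

### D. Policy Execution

For completeness, we check by the standard telescoping argument that the returned bounds give a solution. As in [1], each player follows the bound that is pessimistic for that player.

**Corollary 1.** *Under the assumptions of Theorem 1, let $(L,U)$ be the returned pair, $\pi^1(s)=\mathrm{NES}^1(\Gamma^s(L))$ and $\pi^2(s)=\mathrm{NES}^2(\Gamma^s(U))$. From $s_0$, against any opposing strategy, $\pi^1$ obtains at least $L(s_0)$ and $\pi^2$ concedes at most $U(s_0)$. Hence*

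$$L(s_0)\le V^*(s_0)\le U(s_0)\le L(s_0)+\epsilon,$$

*and both strategies are $\epsilon$-optimal at $s_0$.*

*Proof.* Let player 1 follow $\pi^1$, and let $X_k$ and $R_k$ be the state and the reward at time $k$. The returned pair is UI, so, whatever player 2 does,

$$L(X_k)\le\mathcal HL(X_k)\le E\big[R_k+\gamma L(X_{k+1})\mid\text{history up to }X_k\big].$$

Multiplying by $\gamma^k$, taking expectations and summing over $k<n$ gives

$$L(s_0)\le E\Big[\sum_{k<n}\gamma^kR_k\Big]+\gamma^nE[L(X_n)].$$

The last term vanishes as $n\to\infty$. The claim for $\pi^2$ is symmetric, and $U(s_0)\le L(s_0)+\epsilon$ is the stopping condition. □

## V. Conclusion and Future Work

From UI initial bounds, the convergence of zsSG-HSVI follows from one comparison of matrix games and a shrinking set of state–depth pairs. The algorithm performs at most $2|\mathcal S|\,\delta_{\max}^2$ updates. Appendix B shows that termination survives without uniform improvability, but gives no count of the trials. Whether a polynomial bound holds in that case is left open.

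## Appendix A: The Depth Index in the Selection Rule

Suppose that line 9 used $e(t,\delta)$ in place of $e(t,\delta+1)$. The algorithm could then run forever, even from the constant initial bounds of [1].

**Example 1.** Let $\gamma=1/2$ and $\epsilon=1$, and give each player a single action. From $s_0$, the game moves to an absorbing state $u$ with probability $0.9$ and to an absorbing state $v$ with probability $0.1$. The reward is $4$ in $v$ and $0$ elsewhere, so the constant bounds are $L_0=0$ and $U_0=8$.

The first trial selects $u$, updates it twice at depth 1, and expands no call at depth 2. It leaves gaps of $2$ at $u$, $8$ at $v$, and $(0.9\cdot2+0.1\cdot8)/2=1.3>\epsilon$ at $s_0$. In the next trial, the modified scores are $0.9\,(2-1)=0.9$ for $u$ and $0.1\,(8-1)=0.7$ for $v$. So $u$ is selected again, but it is not expanded, because $e(u,1)=0$. No value changes, and this trial repeats forever.

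## Appendix B: Arbitrary Initializations

Buffet et al. also compute initial values on demand, with a precision that may depend on the depth [1, Sec. IV-E]. If each state is initialized once, before its values are first used, the run is the same as if those values had been set in advance. They need not form a UI pair, however. The following result covers this case. Its first step is the classical convergence argument for asynchronous contractions [11].

**Theorem 2.** *In a finite discounted zs-SG, for every $\epsilon>0$ and all $L_0,U_0\in\mathbb R^{\mathcal S}$, Algorithm 1 stops in finite time. If moreover $L_0\le V^*\le U_0$, the returned pair satisfies $L(s_0)\le V^*(s_0)\le U(s_0)\le L(s_0)+\epsilon$.*

*Proof.* Updates preserve $L\le V^*\le U$, since $\mathcal H$ is monotone and $\mathcal HV^*=V^*$. So only termination needs proof.

Choose $M$ with $|L_0|,|U_0|\le M$ and $|r|\le(1-\gamma)M$. All values stay in $[-M,M]$, so only the finitely many pairs $(s,\delta)$ with $2M\gamma^\delta>\epsilon$ can be expanded, and every trial ends. Suppose that there are infinitely many trials. Call a pair *recurrent* if it is expanded infinitely often.

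*a) The values converge.* By (1), $\|\mathcal HV-\mathcal HW\|_\infty\le\gamma\|V-W\|_\infty$ for all $V,W$. Let $U_k$ be the function $U$ after $k$ updates, and let $\omega(s)=\limsup_kU_k(s)-\liminf_kU_k(s)$. If $s$ is updated finitely often, then $\omega(s)=0$. Otherwise, for large $k$, we have $U_k(s)=\mathcal HU_{j(k)}(s)$ with $j(k)\to\infty$, so $\omega(s)\le\gamma\max_t\omega(t)$. Hence $\omega=0$, and $U$ has a limit $U_\infty$. By continuity, $U_\infty(s)=\mathcal HU_\infty(s)$ at every state updated infinitely often. The same holds for $L$, so $e$ has a limit $e_\infty$.

*b) Every recurrent pair has $e_\infty=0$.* Line 6 gives $e_\infty\ge0$ on recurrent pairs. Suppose that some recurrent pair has $e_\infty(s,\delta)=c>0$, and choose one with $\delta$ maximal. Along its expansions, the left-hand side of (2) tends to $c$. So the selected state $s'$ eventually has a score of at least $c/(2|\mathcal S|)$, and therefore $e(s',\delta+1)\ge c/(2|\mathcal S|)$. Some $s'$ is selected in infinitely many of these expansions. Then $(s',\delta+1)$ is recurrent and $e_\infty(s',\delta+1)>0$, contrary to the choice of $\delta$.

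*c) Contradiction.* By (b), a recurrent pair satisfies $\gamma^\delta(U_\infty(s)-L_\infty(s))=\epsilon$, so each state belongs to at most one recurrent pair. Take a trial so late that only recurrent pairs are expanded from its start onwards, and let $(s,\delta)$ be its deepest expanded pair. The call on line 10 is not expanded, so no score is positive and no value changes before line 11. By (2), that line leaves $e(s,\delta)\le0$. From then on, $s$ can only be updated by a new expansion of $(s,\delta)$, which line 6 forbids as long as the values at $s$ are unchanged. So $(s,\delta)$ is never expanded again, although it is recurrent. □

Theorem 2 concerns values only. The guarantee on strategies in Corollary 1 uses uniform improvability.
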